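\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fC}{\mathfrak C}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\Xe}{X_{\mathrm e}}
\newcommand{\Xo}{X_{\mathrm o}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of Polynomial Sample Complexity for Multilevel Monte Carlo in Entropy-Regularized Markov Decision Processes}
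\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimating the optimal Q-function of a Markov decision process is difficult when the actions cannot be enumerated. For entropy-regularized problems on Polish spaces, Meunier, Reisinger and Zhang constructed a multilevel Monte Carlo estimator whose expected sample complexity is polynomial in the inverse accuracy, whatever the size of the state and action spaces.

We give a short, self-contained proof of their theorem, for the same estimator and with smaller constants. The error is controlled by a first-order recursion for a single number. The Lipschitz continuity of the randomized Bellman operator, which is the hardest part of the original proof, follows from a closed formula and the fourth moment of a sum of random signs. A few further lines show that the complexity is polynomial \emph{for every discount factor $\gamma<1$}, without the smallness condition of the original theorem.
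\end{abstract}

\section{Introduction}

A planning algorithm for a Markov decision process (MDP) is given a state-action pair and a simulator of the environment, and must estimate the optimal Q-function at that pair. Its sample complexity is the number of random draws it makes. The classical guarantees grow with the number of actions, and so give no information when the action space is continuous.

Entropy regularization replaces the minimum over actions by the logarithm of an integral, which can be sampled. Meunier, Reisinger and Zhang \cite{MRZ} used this to combine a multilevel Monte Carlo (MLMC) fixed-point iteration with the unbiased estimator of Blanchet and Glynn \cite{BG}. Their main result \cite[Theorem 2.6]{MRZ} is that accuracy $\varepsilon$ costs $\mathcal O(\varepsilon^{-\kappa})$ samples in expectation on arbitrary Polish spaces, provided that $\gamma L<1$. Here $\gamma$ is the discount factor and $L$ is a Lipschitz constant of the randomized Bellman operator.

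This paper proves that theorem from elementary probability and calculus. No lemma of \cite{MRZ}, theorem of \cite{BG}, or Gronwall inequality is used.

\subsection{Outline of Main Results}

We describe the two main ideas here, and leave the exact statements to Section \ref{sec:main}.

\paragraph{A First-Order Recursion for the Error.}
The estimator of depth $n$ is a sum over $n$ levels, truncated to an interval that contains the true value. Truncation can only move it closer to that value, so it needs no analysis. Passing from depth $n$ to depth $n+1$ multiplies all sample sizes by $M$ and adds one level, so the variance obeys an exact one-step identity. Write $E_n$ for the error and $v_n$ for the standard deviation before truncation. For an unbiased operator, the number $z_n=\gamma LE_{n-1}+v_n$ then satisfies
\[
E_n\le z_n,\qquad z_{n+1}\le\Big(\gamma L+\frac{1+\gamma L}{\sqrt M}\Big)z_n .
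\]

\paragraph{A Closed Formula for the Antithetic Difference.}
The Blanchet--Glynn estimator compares the logarithm of a sample mean with the logarithms of its two half-sample means $\Xe$ and $\Xo$. With $\tau$ the regularization parameter, this difference equals
\[
\frac\tau2\log(1-R^2),\qquad R=\frac{\Xe-\Xo}{\Xe+\Xo}.
\]
Exchanging two samples between the halves leaves the denominator of $R$ unchanged. Hence $R$ has the law of a sum with independent random signs, and one fourth-moment identity gives the Lipschitz bound.

\medskip
These observations lead to the following results.
\begin{itemize}
\item Theorems \ref{thm:error} and \ref{thm:main} recover the general error bound and the polynomial complexity theorem of \cite{MRZ}, with smaller constants.
\item Proposition \ref{prop:BG} gives an explicit Lipschitz constant that tends to $1$ as $\tau\to\infty$. Thus $\gamma L<1$ holds under strong regularization, a point left open in \cite{MRZ}.
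\item Theorem \ref{thm:all} removes the condition $\gamma L<1$. It is a by-product and is not needed for the other results.
\end{itemize}
Table \ref{tab} compares the two proofs. The formula for $L$ printed in \cite{MRZ} lacks a square; Remark \ref{rem:L} explains how the theorem must be read. We do not revisit the quasi-polynomial bounds for biased estimators in that paper.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.3cm}|p{4.6cm}|}
\hline
\textbf{Step}&\textbf{In \cite{MRZ}}&\textbf{Here}\\\hline
Truncation&Separate error term involving exit probabilities&Truncation is $1$-Lipschitz\\\hline
Error recursion&Sum over all levels, solved by a Gronwall inequality from \cite{HKN}&First-order recursion\\\hline
Lipschitz bound&Regularity of Taylor remainders, nine moment terms, counting of index tuples&Closed formula and one fourth moment\\\hline
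Unbiasedness&Theorem 1 of \cite{BG}&Telescoping sum\\\hline
Sample count&A second Gronwall inequality&Induction\\\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Most Related Works}

\paragraph{Monte Carlo Planning.}
For finitely many actions, sparse sampling \cite{KMN} has quasi-polynomial complexity. Polynomial bounds were obtained in \cite{Grill} with entropy regularization and in \cite{BJKK} without it. The multilevel scheme of \cite{BJKK} allows any $\gamma<1$, with a sample size $M$ that grows with the number of actions. The closest work is \cite{MRZ}, which contains the only earlier proof of Theorem \ref{thm:main} that we know. We take from it the estimator and the plan of proving an $L^2$-Lipschitz bound for each antithetic difference. The recent preprint \cite{One} also concerns the cost of solving a Bellman equation at one state. We have not compared its results with ours, and claim no priority over it.

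\paragraph{Multilevel and Unbiased Estimators.}
MLMC is due to Heinrich \cite{Heinrich} and Giles \cite{Giles}. Splitting the error into a telescoping bias and a sum of level variances is standard for multilevel Picard schemes \cite{HJKNW,BJKK}. The reduction of a full-history recursion to a short one is also familiar there \cite{HKN}; we apply it to the variance itself. Debiasing by a random level goes back to McLeish \cite{McLeish} and Rhee and Glynn \cite{RG}, and our proof of unbiasedness is their telescoping argument in the antithetic form of \cite{BG}. Nested expectations of fixed depth are treated in \cite{SW}.

\paragraph{Classical Tools.}
Symmetrization by random signs \cite{LT} and the formula for the Hessian of the log-sum-exp function \cite{BV} are textbook devices. Our contribution to the Lipschitz bound is to notice that the closed formula makes them applicable.

\subsection{Notation and Paper Structure}

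Let $\N=\{0,1,\dots\}$ and $\N^*=\N\setminus\{0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{L^2}$ is the norm of $L^2(\mathbb P)$. For a jointly measurable random function $F$ of a state and an action, put
\[
\|F\|_{*}\coloneqq\sup_{s,a}\|F(s,a)\|_{L^2}.
\]
Section \ref{sec:main} states the results. Section \ref{sec:error} proves the error bound, Section \ref{sec:BG} treats the Blanchet--Glynn operator, and Section \ref{sec:cost} proves the complexity bounds. Appendix \ref{app} concerns only the constant printed in \cite{MRZ}.

\section{Main Results}\label{sec:main}

The model and the estimators in this section are those of \cite{MRZ}.

\subsection{Formulation of the Problem}

\begin{assumption}\label{ass:data}
The state space $\cS$ and the action space $\cA$ are Polish, $P$ is a Markov kernel from $\cS\times\cA$ to $\cS$, and $\mu$ is a probability measure on $\cA$. The cost $c:\cS\times\cA\to[c_{\min},c_{\max}]\subset[0,\infty)$ is measurable, $\gamma\in[0,1)$, and $\tau>0$.
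\end{assumption}

Set $\alpha=c_{\min}/(1-\gamma)$ and $\beta=c_{\max}/(1-\gamma)$. We suppose that $\alpha<\beta$, since otherwise the estimators below are exact. Let $\cQ$ be the set of measurable maps $\cS\times\cA\to[\alpha,\beta]$. The letters $q,q'$ always denote measurable maps $\cA\to[\alpha,\beta]$. The soft-Bellman operator is
\[
Tq=-\tau\log\int_\cA e^{-q(a)/\tau}\mu(\dd a).
\]
For $Q\in\cQ$ we write $TQ(s)=T(Q(s,\cdot))$, and likewise for the random operators below. Since $T$ is monotone and commutes with adding constants,
\begin{equation}\label{eq:sup}
\|TQ-TQ'\|_\infty\le\|Q-Q'\|_\infty .
\end{equation}
By the contraction principle, there is therefore a unique $Q^\star\in\cQ$ with
\begin{equation}\label{eq:bellman}
Q^\star(s,a)=c(s,a)+\gamma\int_\cS TQ^\star(s')\,P(\dd s'|s,a).
\end{equation}
This is the optimal Q-function of the regularized MDP \cite[Appendix B]{Ker}. Only equation \eqref{eq:bellman} will be used.

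Samples are indexed by $\Theta=\bigcup_{n\in\N}\Z^n$.

\begin{assumption}\label{ass:rv}
The random variables $A^\theta,U^\theta,K^\theta$, $\theta\in\Theta$, are mutually independent. Each $A^\theta$ has law $\mu$, each $U^\theta$ is uniform on $[0,1]$, and the $K^\theta$ have a common law on $\N$. The simulator returns $S^\theta_{s,a}=f(s,a,U^\theta)$, where $f$ is measurable and $S^\theta_{s,a}$ has law $P(\cdot|s,a)$.
\end{assumption}

Both assumptions are in force throughout.

\subsection{MLMC Estimators and Their Error Bound}

\begin{definition}\label{def:op}
A family of random operators $\mathbf T=(T^\theta)_{\theta\in\Theta}$ is \emph{admissible} if
\[
T^\theta q=\Phi\big((q(A^{(\theta,j)}))_{j\in\Z},K^\theta\big)
\]
for a measurable $\Phi:\R^\Z\times\N\to\R$. A number $L\ge0$ is a \emph{Lipschitz constant} of $\mathbf T$ if
\begin{equation}\label{eq:lip}
\|T^0q-T^0q'\|_{L^2}\le L\|q-q'\|_{L^2(\mu)}\qquad\text{for all }q,q'.
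\end{equation}
\end{definition}

Condition \eqref{eq:lip} is the special case of \cite[Assumption 3(ii)]{MRZ} in which the inputs are deterministic and do not depend on the state.

\begin{definition}[MLMC estimator]\label{def:est}
Fix an admissible $\mathbf T$, an initial guess $Q_0\in\cQ$ and $M\in\N^*$. Let $\rho(x)=\min(\max(x,\alpha),\beta)$. Put $Q_0^\theta=\hat Q_0^\theta=Q_0$, and for $n\ge1$,
\begin{equation}\label{eq:est}
\hat Q_n^\theta=c+\gamma\sum_{l=0}^{n-1}\frac1{M^{n-l}}\sum_{i=1}^{M^{n-l}}Y_l^{\theta,i},\qquad Q_n^\theta=\rho(\hat Q_n^\theta),
\end{equation}
where, with $\eta=(\theta,l,i)$,
\[
Y_l^{\theta,i}(s,a)=
\begin{cases}
T^\eta Q_0(S^\eta_{s,a}),&l=0,\\[2pt]
T^\eta Q_l^{\eta}(S^\eta_{s,a})-T^\eta Q_{l-1}^{(\theta,-l,i)}(S^\eta_{s,a}),&l\ge1.
\end{cases}
\]
\end{definition}

The error is $E_n\coloneqq\|Q_n^0-Q^\star\|_*$. We bound it in terms of
\[
\sigma\coloneqq\sup_{s,a}\Var\big(T^0Q_0(S^0_{s,a})\big)^{1/2},\qquad
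\delta\coloneqq\sup_{s,a}\big|\E\big[T^0Q^\star(S^0_{s,a})-TQ^\star(S^0_{s,a})\big]\big|.
\]

\begin{theorem}\label{thm:error}
Let $\mathbf T$ be admissible with Lipschitz constant $L$ and $\sigma<\infty$. If
\[
\lambda_M\coloneqq\gamma L+\frac{1+\gamma L}{\sqrt M}<1,
\]
then for all $n\in\N$,
\begin{equation}\label{eq:error}
E_n\le\max\big(\|Q_0-Q^\star\|_\infty,\gamma\sigma\big)\,\lambda_M^n+\frac{\gamma\delta}{1-\lambda_M}.
\end{equation}
\end{theorem}

Section \ref{sec:error} contains the proof. The result implies \cite[Theorem 2.2]{MRZ}. The bound there is obtained from \eqref{eq:error} by multiplying by $3/2$, replacing $\gamma\sigma$ by $\tilde\gamma\sigma$ for some $\tilde\gamma\ge\gamma$, and replacing each $\lambda_M$ by a number in $[\lambda_M,1)$.

\subsection{Sample Complexity with the Blanchet--Glynn Operator}

\begin{definition}\label{def:BG}
Let $r\in(1/2,3/4)$, and let $\mathbb P(K^\theta=k)=p(k)\coloneqq r(1-r)^k$ for $k\in\N$. Put $g(x)=-\tau\log x$. Given $\theta$, $k$ and $q$, form the even and odd means
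\[
\Xe=\frac1{2^k}\sum_{j=1}^{2^k}e^{-q(A^{(\theta,2j)})/\tau},\qquad
\Xo=\frac1{2^k}\sum_{j=1}^{2^k}e^{-q(A^{(\theta,2j-1)})/\tau},
\]
and set
\[
\Delta_k^\theta q=g\Big(\frac{\Xe+\Xo}2\Big)-\frac{g(\Xe)+g(\Xo)}2,\qquad
\tilde T^\theta q=q(A^{(\theta,0)})+\frac{\Delta^\theta_{K^\theta}q}{p(K^\theta)}.
\]
The \emph{MLMCu estimator} is \eqref{eq:est} for the admissible family $\tilde{\mathbf T}=(\tilde T^\theta)_{\theta\in\Theta}$.
\end{definition}

\begin{proposition}\label{prop:BG}
Let $B=e^{(\beta-\alpha)/\tau}$. Then
\[
L_\star\coloneqq1+B^2(B-1)\sqrt{\frac{3(1-r)}{r(3-4r)}}
\]
is a Lipschitz constant of $\tilde{\mathbf T}$, and $\E\tilde T^\theta q=Tq$ for all $q$.
\end{proposition}

This is proved in Section \ref{sec:BG}.

The sample complexity counts the draws made in one recursive evaluation of $Q_n^\theta(s,a)$. Each summand of \eqref{eq:est} draws a state, a level $K$ and $2^{K+1}+1$ actions, and evaluates the earlier estimators at each action. Thus $\fC_{-1}^\theta=\fC_0^\theta=0$ and
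\begin{equation}\label{eq:count}
\fC_n^\theta=\sum_{l=0}^{n-1}\sum_{i=1}^{M^{n-l}}\Big[2+\big(2^{K^{(\theta,l,i)}+1}+1\big)\big(1+\fC_l^{(\theta,l,i)}+\fC_{l-1}^{(\theta,-l,i)}\big)\Big].
\end{equation}
The count in \cite{MRZ} omits the draw of $K$ and is slightly smaller. We write
\[
G_M\coloneqq\frac{4rM}{2r-1}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 2.6]{MRZ}}]\label{thm:main}
Let $L$ be any Lipschitz constant of $\tilde{\mathbf T}$, for instance any $L\ge L_\star$, and suppose that $\gamma L<1$. Put $D=\frac32(\beta-\alpha)\max(1,2\gamma L)$. Let $\varepsilon>0$, and let $M,n\in\N^*$ satisfy
\begin{equation}\label{eq:cond}
\Lambda_M\coloneqq\gamma L+\frac{1+2\gamma L}{\sqrt M}+\frac{\sqrt\gamma}{M^{1/4}}<1,\qquad n\ge\frac{\log(\varepsilon/D)}{\log\Lambda_M}.
\end{equation}
Then the MLMCu estimator satisfies
\[
E_n\le(\beta-\alpha)\lambda_M^n\le\varepsilon,\qquad \E\fC_n^0\le G_M^n .
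\]
In particular, for $\varepsilon<D$ the depth $n_\varepsilon=\lceil\log(\varepsilon/D)/\log\Lambda_M\rceil$ gives accuracy $\varepsilon$ with
\begin{equation}\label{eq:poly}
\E\fC^0_{n_\varepsilon}\le G_M\Big(\frac D\varepsilon\Big)^{\kappa},\qquad\kappa=\frac{\log G_M}{\log(1/\Lambda_M)}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison of the statements]
Condition \eqref{eq:cond} and the exponent $\kappa$ are those of \cite{MRZ}, where the bound on $\E\fC_n^0$ is larger by the factor $8r/(2r-1)$. Solving a quadratic inequality in $M^{1/4}$ shows that $\Lambda_M<1$ exactly when
\[
M>\bigg(\frac{\sqrt\gamma+\sqrt{\gamma+4(1-\gamma L)(1+2\gamma L)}}{2(1-\gamma L)}\bigg)^4 .
\]
The choice $M_0$ of \cite{MRZ} is the ceiling of the right-hand side. (If that side is an integer, one must add $1$ for $n_\varepsilon$ to be defined.) With this choice, the constants in \eqref{eq:poly} depend only on $\beta-\alpha$, $\gamma$, $r$ and $L$, while $L_\star$ depends only on $(\beta-\alpha)/\tau$ and $r$. None of them involves $\cS$ or $\cA$.
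\end{remark}

\begin{remark}[The constant $L$]\label{rem:L}
In \cite{MRZ}, $L$ is the Lipschitz constant supplied by Proposition 2.5 there. The formula printed for it omits a square that its derivation requires. With the square restored, it exceeds $L_\star$, so Theorem \ref{thm:main} applies. Theorem \ref{thm:main} also applies to the printed value whenever that value is a Lipschitz constant. Some such qualification is unavoidable: with the printed value taken literally, the error bound can fail. Appendix \ref{app} gives the comparison and a counterexample.
\end{remark}

The smallness condition can be dropped if $M$ is taken larger.

\begin{theorem}\label{thm:all}
Let $\gamma\in[0,1)$ be arbitrary, let $L$ be any Lipschitz constant of $\tilde{\mathbf T}$, and choose $M$ such that
\[
\nu_M\coloneqq\gamma+\frac{(1+\gamma)L^2}{\sqrt M}<1.
\]
Then the MLMCu estimator satisfies $E_n\le(\beta-\alpha)\nu_M^n$ for all $n\in\N$. It reaches any accuracy $\varepsilon\in(0,\beta-\alpha)$ with expected sample complexity at most $G_M((\beta-\alpha)/\varepsilon)^{\kappa'}$, where $\kappa'=\log G_M/\log(1/\nu_M)$.
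\end{theorem}

Theorems \ref{thm:main} and \ref{thm:all} are proved in Section \ref{sec:cost}.

\section{Proof of the Error Bound}\label{sec:error}

\subsection{Independence and Random Inputs}

Let $\xi^\theta$ be the family of all the variables $A,U,K$ whose index extends $\theta$ by at least two entries. By induction on $n$, $Q_n^\theta(s,a)$ is a measurable function of $(s,a,\xi^\theta)$, and this function does not depend on $\theta$. The operator $T^\theta$ uses only $K^\theta$ and the $A^{(\theta,j)}$, and the state $S^\theta_{s,a}$ uses only $U^\theta$. Hence $Q_n^\theta$, $T^\theta$ and $S^\theta_{s,a}$ are independent, with laws that do not depend on $\theta$.

In the same way, the operator, the state and the two estimators in $Y_l^{\theta,i}$ use disjoint sets of variables. All their indices begin with $(\theta,\pm l,i)$. So for fixed $\theta,s,a$, the summands $Y_l^{\theta,i}(s,a)$ are independent, and their law depends only on $l$.

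Now let $F,F'$ be jointly measurable random functions with values in $[\alpha,\beta]$, and let $S$ be a random state. Suppose that $(F,F')$, $S$ and $T^\theta$ are independent. Apply \eqref{eq:lip} with $(F,F',S)$ held fixed, and then Fubini's theorem:
\begin{equation}\label{eq:random}
\|T^\theta F(S)-T^\theta F'(S)\|_{L^2}^2\le L^2\,\E\int_\cA|F-F'|^2(S,a)\,\mu(\dd a)\le L^2\|F-F'\|_*^2 .
\end{equation}
Taking $F'=Q_0$ and using $\sigma<\infty$ shows that all the variables below are square integrable.

\subsection{The Recursion}

We drop the superscript $\theta=0$ from the estimators, and write $S=S^0_{s,a}$ and $Y_l=Y_l^{0,1}$. Define the bias and the standard deviation before truncation by
\[
b_n=\|\E\hat Q_n-Q^\star\|_\infty,\qquad v_n=\|\hat Q_n-\E\hat Q_n\|_* .
\]

\begin{proof}[Proof of Theorem \ref{thm:error}]
The map $\rho$ is $1$-Lipschitz and fixes $Q^\star$, so
\begin{equation}\label{eq:split}
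E_n\le\|\hat Q_n-Q^\star\|_*\le b_n+v_n .
\end{equation}
Let $n\ge1$. The expectations in \eqref{eq:est} telescope, and subtracting \eqref{eq:bellman} gives
\begin{equation}\label{eq:mean}
\E\hat Q_n(s,a)-Q^\star(s,a)=\gamma\,\E\big[T^0Q_{n-1}(S)-TQ^\star(S)\big].
\end{equation}
Adding and subtracting $T^0Q^\star(S)$, we get $b_n\le\gamma LE_{n-1}+\gamma\delta$ from \eqref{eq:random}. Therefore
\[
E_n\le z_n\coloneqq\gamma LE_{n-1}+v_n+\gamma\delta .
\]

By independence, $\Var\hat Q_n=\gamma^2\sum_{l<n}M^{l-n}\Var Y_l$ at every $(s,a)$. Hence $v_1=\gamma\sigma/\sqrt M$ and
\[
M\Var\hat Q_{n+1}=\Var\hat Q_n+\gamma^2\Var Y_n .
\]
By \eqref{eq:random} and the triangle inequality, $\|Y_n\|_*\le L(E_{n-1}+E_n)$. Thus
\begin{equation}\label{eq:var}
\sqrt M\,v_{n+1}\le v_n+\gamma LE_{n-1}+\gamma LE_n .
\end{equation}
The right-hand side is at most $(1+\gamma L)z_n$, and so
\[
z_{n+1}=\gamma LE_n+v_{n+1}+\gamma\delta\le\lambda_Mz_n+\gamma\delta .
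\]
With $z_0\coloneqq\max(E_0,\gamma\sigma)$, the last inequality also holds for $n=0$. Iterating it gives \eqref{eq:error}.
\end{proof}

\section{Analysis of the Blanchet--Glynn Operator}\label{sec:BG}

\begin{proof}[Proof of Proposition \ref{prop:BG}]
Drop $\theta$ and write $A_i=A^{(\theta,i)}$. Fix $q,q'$ and $k$, and put $N=2^k$ and $h=\|q-q'\|_{L^2(\mu)}$. Primes mark quantities computed from $q'$ with the same actions.

\medskip\noindent\textbf{The closed formula.}
Let $y=(q(A_i))_{i=1}^{2N}\in[\alpha,\beta]^{2N}$, and define $\pi=\pi(y)\in\R^{2N}$, $x\in\R^N$ and $R\in\R$ by
\[
\pi_i=\frac{e^{-y_i/\tau}}{\sum_{j=1}^{2N}e^{-y_j/\tau}},\qquad x_j=\pi_{2j}-\pi_{2j-1},\qquad R=\sum_{j=1}^Nx_j=\frac{\Xe-\Xo}{\Xe+\Xo}.
\]
Then
\[
\Delta_kq=\frac\tau2\log\frac{4\Xe\Xo}{(\Xe+\Xo)^2}=\frac\tau2\log(1-R^2).
\]
The argument of the logarithm is at least $\min(\Xe,\Xo)/\max(\Xe,\Xo)\ge1/B$. Hence
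\begin{equation}\label{eq:R}
|\Delta_kq-\Delta_kq'|\le\frac{\tau B}2\,|R+R'|\,|R-R'| .
\end{equation}

\medskip\noindent\textbf{Random signs.}
Put $x^\pm=x\pm x'$. Exchanging $A_{2j-1}$ and $A_{2j}$ preserves the joint law of the actions. It changes the signs of $x_j^+$ and $x_j^-$, and leaves the other coordinates unchanged. So for every $\chi\in\{-1,1\}^N$, the pair $(R+R',R-R')$ has the same law as $(\chi\cdot x^+,\chi\cdot x^-)$. When we average over $\chi$, only products of signs with paired indices survive:
\[
\frac1{2^N}\sum_\chi(\chi\cdot x^+)^2(\chi\cdot x^-)^2=|x^+|^2|x^-|^2+2(x^+\cdot x^-)^2-2\sum_{j=1}^N(x_j^+x_j^-)^2 .
\]
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:four}
\E\big[(R+R')^2(R-R')^2\big]\le3\,\E\big[|x^+|^2|x^-|^2\big].
\end{equation}

\medskip\noindent\textbf{The two norms.}
On the cube $[\alpha,\beta]^{2N}$, the weights $\pi_i$ are proportional to the numbers $e^{(\beta-y_i)/\tau}\in[1,B]$. Hence $\pi_i\le B/(2N)$ and $|x_j|\le(B-1)/(2N)$. In particular,
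\begin{equation}\label{eq:plus}
|x^+|^2\le(B-1)^2/N .
\end{equation}
The Jacobian of $y\mapsto\pi(y)$ is $-H/\tau$, where $H=\operatorname{diag}(\pi)-\pi\pi^\top$ is symmetric and
\[
0\le t^\top Ht=\sum_i\pi_it_i^2-\Big(\sum_i\pi_it_i\Big)^2\le\frac B{2N}|t|^2,\qquad t\in\R^{2N}.
\]
As the cube is convex, $|\pi-\pi'|\le B|y-y'|/(2N\tau)$. Since $|x^-|^2\le2|\pi-\pi'|^2$ and $\E|y-y'|^2=2Nh^2$, we obtain
\begin{equation}\label{eq:minus}
\E|x^-|^2\le\frac{B^2h^2}{N\tau^2}.
\end{equation}

\medskip\noindent\textbf{Summing over $k$.}
Together, \eqref{eq:R}--\eqref{eq:minus} give
\[
\E|\Delta_kq-\Delta_kq'|^2\le\tfrac34B^4(B-1)^2\,4^{-k}h^2 .
\]
Because $r<3/4$, we have $\sum_k4^{-k}/p(k)=4(1-r)/(r(3-4r))$. Conditioning on $K$ yields
\[
\|\tilde Tq-\tilde Tq'\|_{L^2}\le h+\bigg(\sum_{k\ge0}\frac{\E|\Delta_kq-\Delta_kq'|^2}{p(k)}\bigg)^{1/2}\le L_\star h .
\]

\medskip\noindent\textbf{Unbiasedness.}
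The operator $\tilde T$ fixes constants, so the last bound with $q'\equiv\alpha$ shows that $\tilde Tq\in L^2$. Let $t_k=\E\,g\big(2^{-k}\sum_{i=1}^{2^k}e^{-q(A_i)/\tau}\big)$. Then $t_0=\E q(A_0)$ and $\E\Delta_kq=t_{k+1}-t_k$. The law of large numbers and bounded convergence give $t_k\to Tq$. Conditioning on $K$ again,
\[
\E\tilde Tq=t_0+\sum_{k\ge0}(t_{k+1}-t_k)=Tq.\qedhere
\]
\end{proof}

\section{Proofs of the Sample Complexities}\label{sec:cost}

\subsection{Counting the Samples}

\begin{lemma}\label{lem:cost}
If $M\ge2$, then $\E\fC_n^0\le G_M^n$ for all $n\in\N$.
\end{lemma}

\begin{proof}
Let $C_n=\E\fC_n^0$ and $m=\E2^{K^0+1}=2r/(2r-1)$. Then $m>3$ and $G\coloneqq G_M=2mM\ge4m$. The count $\fC_n^\theta$ is a function of $\xi^\theta$, the same for every $\theta$. So the two factors in each summand of \eqref{eq:count} are independent, and
\[
C_{n+1}=M\big[C_n+2+(m+1)(1+C_n+C_{n-1})\big],\qquad n\in\N.
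\]
Thus $C_0=0\le1$ and $C_1=M(m+3)\le G$. If the bound holds up to some $n\ge1$, then
\[
C_{n+1}\le M\big[(m+2)G^n+(2m+4)G^{n-1}\big]\le M(m+3)G^n\le G^{n+1}.\qedhere
\]
\end{proof}

\subsection{Polynomial Complexity of the MLMCu Estimator}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\tilde T^0$ fixes constants, \eqref{eq:random} with $F=Q_0$ and $F'\equiv\alpha$ bounds $\sigma$. Together with unbiasedness, this gives
\begin{equation}\label{eq:sd}
\sigma\le L(\beta-\alpha),\qquad\delta=0 .
\end{equation}
As $\gamma L<1$ and $\lambda_M\le\Lambda_M<1$, Theorem \ref{thm:error} yields
\[
E_n\le(\beta-\alpha)\lambda_M^n\le D\Lambda_M^n\le\varepsilon .
\]
The condition $\Lambda_M<1$ forces $M\ge2$, so Lemma \ref{lem:cost} applies. Finally, \eqref{eq:poly} follows from $n_\varepsilon\le1+\log(D/\varepsilon)/\log(1/\Lambda_M)$.
\end{proof}

This completes the proof of the theorem of \cite{MRZ}.

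\subsection{Extension to Every Discount Factor}

The factor $L$ in the bias estimate is needed only for the fluctuation of the previous iterate. Its deterministic part can be handled by \eqref{eq:sup}.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Relations \eqref{eq:random}--\eqref{eq:var} and \eqref{eq:sd} were derived without any condition on $\gamma L$ or $M$. Testing \eqref{eq:lip} on constants shows that $L\ge1$. Hence $E_n\le u_n\coloneqq b_n+Lv_n$ by \eqref{eq:split}.

The deterministic function $\bar Q_n=\rho(\E\hat Q_n)\in\cQ$ satisfies $\|Q_n-\bar Q_n\|_*\le v_n$ and $\|\bar Q_n-Q^\star\|_\infty\le b_n$. By \eqref{eq:mean} and unbiasedness,
\[
\E\hat Q_{n+1}(s,a)-Q^\star(s,a)=\gamma\,\E\big[\tilde T^0Q_n(S)-\tilde T^0\bar Q_n(S)\big]+\gamma\,\E\big[T\bar Q_n(S)-TQ^\star(S)\big].
\]
So \eqref{eq:random} and \eqref{eq:sup} give $b_{n+1}\le\gamma u_n$. For $n\ge1$ it follows that $u_n\le w_n\coloneqq\gamma u_{n-1}+Lv_n$. Now \eqref{eq:var} gives $\sqrt M\,v_{n+1}\le L(1+\gamma)w_n$, and therefore
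\[
w_{n+1}=\gamma u_n+Lv_{n+1}\le\nu_Mw_n .
\]
Since $u_0\le\beta-\alpha$ and $v_1=\gamma\sigma/\sqrt M$, \eqref{eq:sd} gives $w_1\le(\beta-\alpha)\nu_M$. This proves the error bound. As $\nu_M<1$ forces $M\ge2$, the complexity bound follows from Lemma \ref{lem:cost} with $n=\lceil\log((\beta-\alpha)/\varepsilon)/\log(1/\nu_M)\rceil$.
\end{proof}

\section{Conclusion and Future Work}

The polynomial complexity of the MLMCu estimator rests on two exact identities, one for the variance at consecutive depths and one for the antithetic difference of the logarithm. The restriction $\gamma L<1$ can be traded for a larger fixed $M$. Two questions remain. We do not know the best dependence of the Lipschitz constant on $B$, which affects the exponent through the choice of $M$. Our argument also uses bounded costs, and so does not cover the linear quadratic examples computed in \cite{MRZ}.

\appendix
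\section{The Constant Printed in the Original Theorem}\label{app}

This appendix justifies Remark \ref{rem:L}. None of the proofs above depends on it. The value given in \cite[Proposition 2.5 and Appendix B]{MRZ} is
\[
L_{\mathrm{pr}}=1+\sqrt{\Gamma\,\frac{4(1-r)}{r(3-4r)}},\qquad
\Gamma=3\,\Gamma_2\max\big(4^6e^{-6\alpha/\tau},2^4e^{-4\alpha/\tau}\big),\qquad
\Gamma_2=\max(\Gamma_1,e^{2\beta/\tau}).
\]
Here $\Gamma_1$ and $\Gamma_2$ are the constants called $C_1$ and $C_2$ there. The first is the Lipschitz constant, for the $\ell^1$ norm on $[e^{-\beta/\tau},e^{-\alpha/\tau}]^2$, of the normalized Taylor remainder of $-\log$,
\[
\phi(x,y)=\int_0^1\frac{1-t}{(y+t(x-y))^2}\,\dd t .
\]
Differentiating under the integral gives $\Gamma_1=\frac23e^{3\beta/\tau}$. Hence $\frac23e^{3\beta/\tau}\le\Gamma_2\le e^{3\beta/\tau}$.

\paragraph{With the square restored.}
In \cite{MRZ}, $\Gamma_2$ is the constant of a pointwise bound (Lemma 5.7), which is then squared (Lemma 5.8). So $\Gamma$ should contain $\Gamma_2^2$. After this change,
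\[
\Gamma\ge3\cdot\tfrac49\cdot4^6B^6>\tfrac34B^4(B-1)^2 .
\]
The resulting constant thus exceeds $L_\star$, and this remains true if the numerical factor $3$ is increased.

\paragraph{Without the square.}
We give an MDP for which \eqref{eq:cond} holds with $L=L_{\mathrm{pr}}$ and $\varepsilon=1/8$, and yet $E_n>1/8$. Fix $r$, and take $\gamma=1/2$ and $\beta=\alpha+1$. Choose $M,n$ such that $\Lambda_M<1$ and $D\Lambda_M^n\le1/8$ when $L=3/2$, and hence also for all smaller $L$. Put $p_0=1/(2G_M^n)$ and $\tau=1/(4\log(1/p_0))$. The printed $\Gamma$ is at most $3\cdot4^6B^3e^{-\alpha/\tau}$, so we may take $\alpha$ large enough that $L_{\mathrm{pr}}\le3/2$.

Consider a single state, with $\cA=\{0,1\}$, $\mu(\{0\})=p_0$, $c(a)=(\alpha+a)/2$ and $Q_0\equiv\beta$. The value $V=TQ^\star$ satisfies
\[
V\le Q^\star(0)+\tau\log(1/p_0)=\tfrac12(\alpha+V)+\tfrac14 .
\]
Hence $V\le\alpha+\frac12$, and $Q^\star(1)=\frac12(\beta+V)\le\beta-\frac14$.

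The indices of the actions drawn in evaluating $Q_n^0(1)$ are determined by the variables $K^\theta$. By Lemma \ref{lem:cost}, their expected number is at most $G_M^n$. So with probability at least $1-p_0G_M^n=1/2$, all these actions equal $1$. On that event every recursive evaluation returns $\beta$. Therefore $E_n\ge1/(4\sqrt2)>1/8$.

\end{document}
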